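\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Vp}{V_{\mathrm{prop}}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\begin{center}
{\large\bf Weighted Empirical Risk Minimization over $K$ Strata:\\
The Worst-Case Ratio to the Minimax Risk is of Order $K^{2/3}$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\par\centering\textbf{ABSTRACT}\par}

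\noindent
When a population is divided into $K$ observed strata of known proportions, selection bias can be corrected by giving each training point the weight of its stratum divided by the number of training points in that stratum, and minimizing the resulting empirical risk. We ask how far this rule can be from the best learning procedure for the same class of binary classifiers and the same sampling design. We prove that its worst-case expected excess risk is at most a universal constant times $K^{2/3}$ times the minimax excess risk, for every class, all proportions and all positive stratum sample sizes. The order $K^{2/3}$ is exact. There is a finite class on which every learner that returns a member of the class loses this factor to an improper learner, at all sufficiently large sample sizes. The upper bound comes from a coupling that moves the Rademacher complexity onto a small random subsample of each stratum. The improper learner combines memorization with list decoding across strata.

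\bigskip\noindent
\textbf{Keywords:} Statistical Learning Theory, Post-Stratification, Minimax Risk, Improper Learning.

\section{Introduction}

Consider binary classification on an input space $\cX$ partitioned into nonempty measurable strata $\cX_1,\ldots,\cX_K$, for instance by the value of a categorical feature. The test distribution is $P=\sum_kp_kP_k$. The proportions $p_k>0$ are known, and each $P_k$ is an arbitrary unknown distribution on $\cX_k\times\{-1,+1\}$. The risk of a classifier $h$ is
\begin{equation}\label{eq:risk}
\cR_P(h)=P\{h(X)\neq Y\}=\frac12-\frac12\sum_{k=1}^Kp_k\Gamma_k(h),
\qquad \Gamma_k(h)=\E_{P_k}[Yh(X)].
\end{equation}
The training data are independent, and consist of $n_k\geq1$ pairs $(X_{ki},Y_{ki})$ drawn from $P_k$ for each $k$. The counts $\bn=(n_1,\ldots,n_K)$ need not be proportional to the $p_k$'s.

Given a class $\cG$ of classifiers, \emph{Weighted Empirical Risk Minimization} (WERM) returns a minimizer over $\cG$ of
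\begin{equation}\label{eq:werm}
\widetilde{\cR}(g)=\sum_{k=1}^K\frac{p_k}{n_k}\sum_{i=1}^{n_k}\I\{g(X_{ki})\neq Y_{ki}\}.
\end{equation}
\citet{vogel} derive this rule by plugging the empirical stratum frequencies into the importance function. They bound its excess risk by a Rademacher average and terms of order $n^{-1/2}$, where $n=\sum_kn_k$, and regard the resulting rates as minimax optimal. That assessment concerns the dependence on $n$. With a single stratum much more is true: for \emph{every} class and every $n$, empirical risk minimization is within a universal constant of the best possible learner, since both have worst-case excess risk of order $\min\{1,\sqrt{d/n}\}$ in {\sc VC} dimension $d$. Does this stronger property survive stratification?

\medskip\noindent{\bf The ratio to the minimax risk.} Fix $(\cG,p,\bn)$. We evaluate a possibly randomized learner $\widehat h$ by
\[
\sup_{P_1,\ldots,P_K}\Big(\E[\cR_P(\widehat h)]-\inf_{g\in\cG}\cR_P(g)\Big).
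\]
Let $W$ be this quantity for WERM, with any rule for breaking ties. Let $V$ be its infimum over all learners, and $\Vp$ its infimum over \emph{proper} learners, those whose output belongs to $\cG$. Thus $0\leq V\leq\Vp\leq W$. Applying the classical theory to each stratum separately shows that $W/V$ is at most of order $K$. Our main result is that
\begin{equation}\label{eq:main}
c\,K^{2/3}\;\leq\;\sup\frac{W}{V}\;\leq\;C\,K^{2/3},
\end{equation}
where the supremum runs over all problems $(\cX,\cG,p,\bn)$ with $K$ strata and $V>0$. The same holds for $\Vp/V$, so no other choice of weights and no penalization can remove the loss. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

Section \ref{sec:prelim} compares WERM with proper learners and reviews earlier work. Section \ref{sec:main} states the two halves of \eqref{eq:main} and extends them to random stratum counts. Section \ref{sec:conclusion} discusses their scope. All proofs are in the Appendix.

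\section{Stratified Samples - Weighted ERM and Proper Learning}\label{sec:prelim}

We take $\cG$ nonempty and countable to avoid measurability questions. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. A \emph{configuration} is an array $x=(x_{ki})$ with $x_{ki}\in\cX_k$ for $i\leq n_k$, repetitions being allowed. With independent Rademacher variables $\sigma_{ki}$, set
\[
\Rad_x=\E\Big[\max_{g\in\cG}\sum_{k=1}^K\frac{p_k}{n_k}\sum_{i=1}^{n_k}\sigma_{ki}g(x_{ki})\Big],
\qquad \Rad=\sup_x\Rad_x.
\]
We write $\Rad(\bn)$, $V(\bn)$ and so on when the counts vary. Our starting point follows from standard symmetrization and ghost sample arguments. Lower bounds of this type for i.i.d.\ samples appear in \citet{rst}.

\begin{lemma}\label{lem:proper}
For every $(\cG,p,\bn)$, we have $\Rad/12\leq\Vp\leq W\leq\Rad$.
\end{lemma}

The question is therefore whether a learner that leaves $\cG$ can beat the Rademacher complexity. With one stratum, the usual obstruction is a shattered set, on which leaving $\cG$ is impossible. With several strata, the points of $\cX_k$ on which a classifier can be chosen freely may depend on its values in the other strata. Then $\Rad$ can add up over strata although no large set is shattered jointly.

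\medskip\noindent{\bf Related work.} The estimate \eqref{eq:werm} is the post-stratified mean of survey sampling \citep{holt}. Risk bounds for weighted minimizers are given by \citet{cortes}, \citet{cbp} and \citet{vogel}. The closest result we know is that of \citet{harding}, who study importance-weighted minimization with $K$ groups as part of a budgeted data collection problem. Their upper and lower bounds, expressed through the {\sc VC} dimension within groups, differ by a factor $\sqrt{K/\min_kp_k}\geq K$ up to logarithms, and they suggest that this gap comes from the analysis. For a fixed design, we bound the ratio between WERM and the minimax risk by $CK^{2/3}$, with no logarithm and no dependence on $p$. We also show that, class by class, a polynomial gap is real.

Without stratification, proper binary learners lose a factor $\sqrt{\log(1/L^*)}$ when the best risk $L^*$ in the class is prescribed \citep{hlz}, and an optimal improper learner is given by \citet{mqz}. That gap disappears when the worst case is taken over all distributions, as it is here. Improper learners can also be much better in multiclass problems \citep{daniely}, through classes in which labels reveal the identity of the hypothesis. Our example uses a noisy version of that idea. Memorization is combined with empirical risk minimization by \citet{bhms}, for deterministic labels.

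Passing from a Rademacher average to a small set of coordinates is the theme of Elton's theorem, whose sharp form is due to \citet{mv}. Lemma \ref{lem:thin} below is a variant that preserves the law of the maximizer, which allows it to be applied to one stratum after another. Its proof borrows the random revelation of coordinates from \citet{haussler}, and the use of information in chaining from \citet{asadi}.

\section{Weighted ERM versus Arbitrary Learners - Matching Bounds}\label{sec:main}

\subsection{A Guarantee for Every Class}

Let $d_k$ be the minimum of $n_k$ and the {\sc VC} dimension of the restriction of $\cG$ to $\cX_k$. Set
\[
v_k=\frac{p_k}{\sqrt{n_k}},\qquad \Lambda=\sum_{k=1}^Kv_k\sqrt{d_k}.
\]
The quantity $\Lambda$ is the classical rate for learning each stratum on its own.

\begin{theorem}\label{th:upper}
For every $(\cG,p,\bn)$, we have $\Rad^3\leq CV\Lambda^2$ and $\Lambda\leq56KV$. Consequently,
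\[
W\leq\Rad\leq CK^{2/3}\,V.
\]
\end{theorem}

The proof uses two lemmas. For a real number $\ell\in[1,n]$, call a random vector $\xi\in\{-1,0,+1\}^n$ a \emph{thinned sign vector of order $\ell$} if, given its support, its nonzero entries are independent Rademacher variables, and the size $|\xi|$ of the support satisfies $\E|\xi|^2\leq2\ell^2$. The first lemma turns correlation with such vectors into a lower bound for all learners. A small support matters because it limits what a learner can gain by memorizing labels.

\begin{lemma}\label{lem:prior}
Fix a configuration $x$. Let $\xi_1,\ldots,\xi_K$ be independent, with $\xi_k\in\{-1,0,+1\}^{n_k}$ a thinned sign vector of order $\ell_k$. Let $g$ be a random element of $\cG$ on the same probability space, such that $\gamma_k=\E\sum_i\xi_{ki}g(x_{ki})\geq0$ for all $k$. Then
\[
V\geq\frac1{56}\sum_{k=1}^Kv_k\,\frac{\gamma_k^2}{\ell_k^{3/2}}.
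\]
\end{lemma}

The second lemma produces the thinned vectors. In its application, $U$ collects the signs of the other strata.

\begin{lemma}\label{lem:thin}
Let $T\subset\{-1,+1\}^n$ have {\sc VC} dimension at most $d$. Let $(\sigma,t,U)$ be random, with $\sigma$ uniform on $\{-1,+1\}^n$, $t\in T$, and $U$ finite-valued and independent of $\sigma$. Then, on an extension of the probability space, there is a thinned sign vector $\xi$ of some order $\ell\in[1,n]$, independent of $U$, such that $\gamma=\E\langle\xi,t\rangle\geq0$ and
\[
\frac{\E\langle\sigma,t\rangle}{\sqrt n}\leq C\Big(\frac{d\,\gamma^2}{\ell^{3/2}}\Big)^{1/3}.
\]
\end{lemma}

\subsection{A Class That Attains the Bound}

The example has a balanced test population and geometrically imbalanced training counts.

\begin{theorem}\label{th:lower}
Let $K\geq12$, $p_k=1/K$ and $|\cX_k|=N_k=K^{15k}$. There is a class $\cG$ such that, for every integer $\nu\geq10$ and the counts $n_k=\nu N_k$,
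\[
\Vp\geq\frac{K^{-2/3}}{24\sqrt{3\nu}}
\qquad\text{and}\qquad
V\leq\frac{C\,K^{-4/3}}{\sqrt\nu}.
\]
\end{theorem}

Since $W\geq V$ covers the case $K<12$, Theorems \ref{th:upper} and \ref{th:lower} give \eqref{eq:main}. The class does not depend on $\nu$. To guarantee a small excess risk under this design, every proper learner thus needs at least $cK^{4/3}$ times as many observations as an improper one.

Here is the idea. Call the restriction of a classifier to $\cX_1\cup\cdots\cup\cX_{k-1}$ its \emph{prefix}. In our class, the prefix leaves the classifier free on a fraction $\kappa$ of $\cX_k$ and imposes a pseudo-random codeword on the rest. A proper learner pays $\kappa$ in each stratum, in units of $1/(K\sqrt\nu)$. Consider instead \emph{memorization}, which takes a majority vote at each point. We show that in each stratum, either memorization costs only about $\kappa^2$ units, or the labels are correlated enough with the codeword to place the optimal prefix in a short list. Take the last stratum in which the second case occurs. All earlier strata are then decoded, that stratum costs $\sqrt\kappa$ units, and each later one costs $\kappa^2$. The resulting ratio $K\kappa/(\sqrt\kappa+K\kappa^2)$ is of order $K^{2/3}$ for $\kappa=K^{-2/3}$.

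\subsection{Random Counts and the Role of the Sample Size}

In the model of \citet{vogel}, the data are $n$ i.i.d.\ draws from $P'=\sum_kp'_kP_k$. The counts are then random, and empty strata are omitted from \eqref{eq:werm}. Let $W'$, $\Vp'$ and $V'$ be the analogues of $W$, $\Vp$ and $V$ in this model. The competing learners may use $p'$, which WERM does not need.

\begin{corollary}\label{cor:iid}
(i) If $n\min_kp'_k\geq16\log(2K)$, then $W'\leq CK^{2/3}V'$ for every $\cG$ and $p$.

(ii) For the class and the proportions $p$ of Theorem \ref{th:lower}, with $p'_k$ proportional to $N_k$, we have $W'\geq\Vp'\geq cK^{2/3}V'$ for all $n\geq20\sum_kN_k$.
\end{corollary}

The samples in Theorem \ref{th:lower} are very large. The next bound, a Sudakov--Dudley type comparison, shows that any example with ratio of order $K^{2/3}$ needs a sample size exponential in $K^{2/3}$.

\begin{proposition}\label{prop:log}
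For every $(\cG,p,\bn)$, we have $W\leq C\log(2n)\,V$, where $n=\sum_kn_k$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

In a stratified population, WERM is optimal up to a constant among proper learners. Against all learners, its worst-case loss is a factor of order exactly $K^{2/3}$, and the weighted Rademacher complexity can overestimate the minimax risk by the same factor. These statements concern expected excess risk and strata that are observed at test time, so they do not cover strata defined by the label. The extremal class is random and very large, and we make no claim that the gap occurs for the classes used in practice. The largest possible ratio as a joint function of $K$ and $n$ remains open: it is at most $C\min\{K^{2/3},\log(2n)\}$, whereas our example reaches $K^{2/3}$ with $\log n$ of order $K\log K$.

\section*{Appendix - Technical Proofs}

We use two elementary facts. First, by Jensen's inequality, deleting terms from a Rademacher sum cannot increase its expected maximum. Second, for $0\leq a\leq1/2$, the Kullback--Leibler divergence between two signs with means $a$ and $-a$ is
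\begin{equation}\label{eq:kl}
a\log\frac{1+a}{1-a}\leq4a^2.
\end{equation}
We write $\widehat\Gamma_k$ for the empirical version of $\Gamma_k$.

\subsection*{Proof of Lemma \ref{lem:proper}}

The WERM output $\widehat g$ satisfies $\E\widetilde\cR(\widehat g)\leq\inf_\cG\cR_P$. Its expected excess risk is therefore at most $\frac12\E\sup_g\sum_kp_k(\widehat\Gamma_k-\Gamma_k)(g)$, which is at most $\Rad$ by symmetrization.

For the lower bound, fix $x$ and draw independent signs $\sigma_{kir}$, $r\in\{1,2,3\}$. Under $P_k$, pick $(i,r)$ uniformly and output $(x_{ki},\sigma_{kir})$. The sum $\sum_r\sigma_{kir}$ has a uniform sign, independent of its modulus, and the modulus has mean $3/2$. Jensen's inequality gives
\[
\E\max_{g\in\cG}\sum_kp_k\Gamma_k(g)\geq\Rad_x/2.
\]
The set of triples $(k,i,r)$ drawn in the training sample is independent of the signs and has at most $n_k$ elements in stratum $k$. Given this set, the remaining signs are independent of the learner's output. For a proper learner $\widehat g$, it follows that $\E\sum_kp_k\Gamma_k(\widehat g)\leq\Rad/3$. By \eqref{eq:risk}, $2\Vp\geq\Rad_x/2-\Rad/3$. Take the supremum over $x$.

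\subsection*{Proof of Lemma \ref{lem:prior}}

Set $\beta_k=\gamma_k/(14\ell_k)$ and $a_k=\beta_k|\xi_k|/\sqrt{\ell_kn_k}$. Call stratum $k$ \emph{active} if $|\xi_k|\geq1$ and $a_k\leq1/2$. In an active stratum, $P_k$ picks $i$ uniformly in the support of $\xi_k$ and outputs $x_{ki}$ with a label of mean $a_k\xi_{ki}$. In an inactive stratum, it outputs $x_{k1}$ with a label of mean zero. For every classifier $h$,
\begin{equation}\label{eq:corr}
p_k\Gamma_k(h)=\frac{v_k\beta_k}{\sqrt{\ell_k}}\,G_k(h),
\qquad G_k(h)=\I\{k\text{ active}\}\sum_i\xi_{ki}h(x_{ki}).
\end{equation}
For the comparator $g$, since $\ell_k\leq n_k$,
\[
\E G_k(g)\geq\gamma_k-\E\big[|\xi_k|\,\I\{a_k>1/2\}\big]\geq\gamma_k-2\E\big[|\xi_k|a_k\big]\geq\gamma_k-4\beta_k\ell_k.
\]

Now let $\widehat h$ be any learner, and reveal to it the supports and the indices drawn. Given this information, the nonzero $\xi_{ki}$ are independent uniform signs, and each affects only the $T_{ki}$ labels observed at its own index. The expected modulus of the posterior mean of $\xi_{ki}$ equals the total variation distance between the two possible laws of these labels. In an active stratum, this is at most $a_k\sqrt{2T_{ki}}$ by \eqref{eq:kl} and Pinsker's inequality. Given the supports, $T_{ki}$ has mean $n_k/|\xi_k|$. Summing over the support, we obtain
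\[
\E G_k(\widehat h)\leq\E\Big[a_k\sqrt{2n_k|\xi_k|}\Big]=\sqrt2\,\beta_k\frac{\E|\xi_k|^{3/2}}{\sqrt{\ell_k}}\leq3\beta_k\ell_k.
\]
By \eqref{eq:risk} and \eqref{eq:corr},
\[
2V\geq\sum_k\frac{v_k\beta_k}{\sqrt{\ell_k}}(\gamma_k-7\beta_k\ell_k)=\frac1{28}\sum_kv_k\frac{\gamma_k^2}{\ell_k^{3/2}}.
\]

\subsection*{Proof of Lemma \ref{lem:thin}}

If $d=0$, then $t$ is deterministic and $\xi=0$ works. Assume $d\geq1$. We use the one-inclusion theorem of \citet{hlw}: for any subset of $\{-1,+1\}^m$ of {\sc VC} dimension at most $d$, there is a rule predicting each coordinate from the other $m-1$ that makes at most $d$ mistakes on every element of the subset.

\medskip\noindent{\bf Step 1: revealing coordinates.} Let $\omega$ be a uniform permutation of $\{1,\ldots,n\}$, independent of all the variables already defined. Let $\cF_m$ be generated by $U$, $\omega$ and $t_{\omega_1},\ldots,t_{\omega_m}$. Define
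\[
q_m=\min_{y=\pm1}\PP\{t_{\omega_m}=y\mid\cF_{m-1}\},\qquad \bar q_m=\E q_m.
\]
Thus $\bar q_m$ is the Bayes error for predicting $t_{\omega_m}$ from $\cF_{m-1}$. It is nonincreasing in $m$: one may ignore $t_{\omega_m}$ when predicting $t_{\omega_{m+1}}$, and $\omega_m,\omega_{m+1}$ are exchangeable. Given $t$ and the set $\{\omega_1,\ldots,\omega_m\}$, the index $\omega_m$ is uniform in that set. The one-inclusion theorem, applied to the projection of $T$ on it, gives $\bar q_m\leq d/m$.

\medskip\noindent{\bf Step 2: the coupling.} Let $b_s=\PP\{t_{\omega_s}=-1\mid\cF_{s-1}\}$. Using fresh randomness, draw $\zeta_s$ uniformly in $(0,b_s)$ if $t_{\omega_s}=-1$, and in $(b_s,1)$ otherwise. Given $\cF_{s-1}$ and $\zeta_1,\ldots,\zeta_{s-1}$, the variable $\zeta_s$ is uniform on $(0,1)$. Hence the $\zeta_s$ are i.i.d.\ and independent of $(U,\omega)$. This is the usual randomized Rosenblatt transform.

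For $1\leq m\leq n$ and $0<\alpha\leq1$, set
\[
\xi_{\omega_s}=\I\{\zeta_s>1-\alpha/2\}-\I\{\zeta_s<\alpha/2\}\quad(s\leq m),
\qquad \xi_{\omega_s}=0\quad(s>m).
\]
The vector $\xi$ is independent of $U$, and $|\xi|$ is binomial with parameters $(m,\alpha)$. So $\xi$ is a thinned sign vector of order $\ell=m\alpha$ whenever $m\alpha\geq1$. Since $t_{\omega_s}=\sgn(\zeta_s-b_s)$, we have $\E[\xi_{\omega_s}t_{\omega_s}\mid\cF_{s-1}]=\min\{2q_s,\alpha\}$ for $s\leq m$. Therefore
\[
\gamma(m,\alpha):=\E\langle\xi,t\rangle=\sum_{s\leq m}\E\min\{2q_s,\alpha\}.
\]
Choose $(m,\alpha)$ attaining
\[
B=\max\Big\{\frac{\gamma(m,\alpha)}{(m\alpha)^{3/4}}:\ 1\leq m\leq n,\ \frac1m\leq\alpha\leq1\Big\}.
\]
It remains to prove that $\E\langle\sigma,t\rangle\leq C\sqrt n\,(dB^2)^{1/3}$.

\medskip\noindent{\bf Step 3: error and entropy.} For every $m\leq n$, we have $m\bar q_m\leq\gamma(m,1)\leq Bm^{3/4}$. Together with Step 1, this gives
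\begin{equation}\label{eq:error}
\bar q_m\leq\min\{Bm^{-1/4},\,d/m\}.
\end{equation}
Let $H_m$ be the conditional entropy of $(t_{\omega_1},\ldots,t_{\omega_m})$ given $(U,\omega)$. For $q\leq1/2$, the binary entropy of $q$ is at most
\[
q\log\frac eq\leq2q\log\frac e{2q}=\int_0^1\min\{2q,\alpha\}\frac{d\alpha}\alpha.
\]
The chain rule yields $H_m\leq\int_0^1\gamma(m,\alpha)\,d\alpha/\alpha$. For $\alpha\geq1/m$, we have $\gamma(m,\alpha)\leq B(m\alpha)^{3/4}$. For $\alpha<1/m$, monotonicity in $\alpha$ gives $\gamma(m,\alpha)\leq\min\{m\alpha,B\}\leq(m\alpha)^{1/3}B^{2/3}$. Hence
\begin{equation}\label{eq:entropy}
H_m\leq\tfrac43Bm^{3/4}+3B^{2/3}.
\end{equation}

\medskip\noindent{\bf Step 4: chaining.} Let $M_m=\E[t\mid\cF_m]$. Then $M_n=t$, and $\E\langle\sigma,M_0\rangle=0$ because $\sigma$ is independent of $(U,\omega)$. For $m<m'\leq n$, put $\Delta=M_{m'}-M_m$. By exchangeability of the unrevealed indices,
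\[
\E\|\Delta\|^2\leq\E\|t-M_m\|^2=(n-m)\,\E[4q_{m+1}(1-q_{m+1})]\leq4n\bar q_{m+1}.
\]
Given $(U,\omega)$, the vector $\Delta$ is a function of $\tau=(t_{\omega_1},\ldots,t_{\omega_{m'}})$. Let $Q$ be the conditional law of $\tau$. For $\lambda>0$, conditionally on $(U,\omega)$,
\[
\E\Big[Q(\tau)\,e^{\lambda\langle\sigma,\Delta(\tau)\rangle-\lambda^2\|\Delta(\tau)\|^2/2}\Big]
\leq\sum_yQ(y)\,\E\,e^{\lambda\langle\sigma,\Delta(y)\rangle-\lambda^2\|\Delta(y)\|^2/2}\leq1.
\]
Jensen's inequality gives $\lambda\E\langle\sigma,\Delta\rangle\leq H_{m'}+\lambda^2\E\|\Delta\|^2/2$. Optimizing in $\lambda$, we get $\E\langle\sigma,\Delta\rangle\leq\sqrt{8nH_{m'}\bar q_{m+1}}$.

Apply this to consecutive terms of the sequence $\min\{2^j-1,n\}$, $j\geq0$. By \eqref{eq:entropy},
\[
\frac{\E\langle\sigma,t\rangle}{\sqrt n}\leq\sqrt{24}\sum_{m=2^j\leq n}\Big(\sqrt{Bm^{3/4}\bar q_m}+B^{1/3}\sqrt{\bar q_m}\Big).
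\]
This concludes the proof if $B=0$. Otherwise put $m_*=(d/B)^{4/3}$. By \eqref{eq:error},
\[
\sqrt{Bm^{3/4}\bar q_m}\leq(dB^2)^{1/3}\min\big\{(m/m_*)^{1/4},(m/m_*)^{-1/8}\big\}.
\]
Also $\bar q_m\leq(Bm^{-1/4})^{2/3}(d/m)^{1/3}$, so $B^{1/3}\sqrt{\bar q_m}\leq B^{2/3}d^{1/6}m^{-1/4}$. Both bounds sum over the powers of two to at most $C(dB^2)^{1/3}$.

\subsection*{Proof of Theorem \ref{th:upper}}

Suppose $d_k\geq1$. Apply Lemma \ref{lem:prior} with $\xi_k$ made of uniform signs on $d_k$ shattered points, with $\xi_j=0$ for $j\neq k$, and with $g$ matching these signs. Then $\gamma_k=\ell_k=d_k$, so
\begin{equation}\label{eq:single}
v_k\sqrt{d_k}\leq56V.
\end{equation}
Summing over $k$ gives $\Lambda\leq56KV$.

Fix a configuration $x$. Write $\sigma_k=(\sigma_{ki})_i$, let $g$ be a maximizer in the definition of $\Rad_x$, and let $t_k=(g(x_{ki}))_i$. For $k=1,\ldots,K$ in turn, obtain $\xi_k$ by applying Lemma \ref{lem:thin} to $(\sigma_k,t_k,U)$ with
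\[
U=(\xi_1,\ldots,\xi_{k-1},\sigma_{k+1},\ldots,\sigma_K).
\]
Before step $k$, the vectors $\xi_1,\ldots,\xi_{k-1},\sigma_k,\ldots,\sigma_K$ are mutually independent, so the lemma applies. Since $\xi_k$ is independent of $U$, the same property holds before step $k+1$. At the end, $\xi_1,\ldots,\xi_K$ are independent and $g$ is unchanged. H\"older's inequality and Lemma \ref{lem:prior} give
\[
\Rad_x=\sum_kv_k\frac{\E\langle\sigma_k,t_k\rangle}{\sqrt{n_k}}
\leq C\sum_k\Big(v_k\frac{\gamma_k^2}{\ell_k^{3/2}}\Big)^{1/3}\big(v_k\sqrt{d_k}\big)^{2/3}
\leq C(56V)^{1/3}\Lambda^{2/3}.
\]
Take the supremum over $x$ and use Lemma \ref{lem:proper}.

\subsection*{Proof of Theorem \ref{th:lower}}

Set $\kappa=K^{-2/3}\leq1/5$ and $L=K^7$. Note that $N_k\geq L\geq\kappa^{-10}$.

\medskip\noindent{\bf The class.} Let $\cU_k=\{-1,+1\}^{\cX_1\cup\cdots\cup\cX_{k-1}}$ be the set of prefixes, $\cU_1$ being a singleton. To each $u\in\cU_k$ we attach a vector $z_u\in\{-1,0,+1\}^{\cX_k}$. Let $A_u$ be its zero set and $y_u=\I_{A_u}-\kappa$. We require that, for all $u\in\cU_k$ and all $u'\in\cU_k\setminus\{u\}$,
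\begin{equation}\label{eq:code}
\frac{\kappa N_k}2\leq|A_u|\leq2\kappa N_k,\qquad
|\langle z_u,z_{u'}\rangle|\leq\frac{N_k}L,\qquad
|\langle y_u,y_{u'}\rangle|\leq\frac{N_k}L.
\end{equation}
To see that this is possible, draw all entries independently, equal to $0$ with probability $\kappa$ and to a uniform sign otherwise. Put $D=K^{15(k-1)}\geq1$. By Hoeffding's inequality, each condition fails with probability at most $2\exp(-N_k/(2L^2))=2e^{-KD/2}$. There are at most $3|\cU_k|^2\leq3e^{4D}$ conditions, and $6e^{(4-K/2)D}<1$ for $K\geq12$.

Let $\cG$ consist of all classifiers $g$ such that, for every $k$, $g$ equals $z_u$ on $\cX_k\setminus A_u$, where $u\in\cU_k$ is the prefix of $g$.

\medskip\noindent{\bf Proper learners.} Take the configuration that repeats each point $\nu$ times. The sum $\tau(x)$ of the $\nu$ signs at $x$ satisfies $\E|\tau(x)|\geq\sqrt{\nu/3}$ by Khintchine's inequality. Build $g\in\cG$ one stratum at a time, choosing $g(x)$ so that $g(x)\tau(x)=|\tau(x)|$ on $A_u$. The prefix $u$ is independent of the signs in stratum $k$, so the points outside $A_u$ contribute zero in expectation. Hence
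\[
\Rad\geq\sum_{k=1}^K\frac1{K\nu N_k}\cdot\frac{\kappa N_k}2\sqrt{\frac\nu3}=\frac\kappa{2\sqrt{3\nu}}.
\]
Lemma \ref{lem:proper} gives the bound on $\Vp$.

\medskip\noindent{\bf The improper learner.} Put $m_k=n_k/10$ and $\eta=\sqrt{N_k/m_k}=\sqrt{10/\nu}\leq1$. We must achieve an expected excess risk of at most $C\kappa^2\eta$. We allow classifiers to take the value $0$, defining their risk by the right side of \eqref{eq:risk}. Replacing zeros by random signs in the final output leaves the expected risk unchanged. We set $\sgn(0)=0$.

In stratum $k$, the learner forms five disjoint batches with independent Poisson sizes of mean $m_k$. If it runs out of data, it returns an arbitrary classifier. By Chebyshev's inequality, this has probability at most $\sum_k2/n_k\leq4/(\nu K^{15})\leq\kappa^2\eta$. We may therefore analyze the learner as if its data never ran out.

Fix a stratum and write $N=N_k$ and $m=m_k$. For $x\in\cX_k$, let $\widehat\theta_j(x)$ be the sum of the labels observed at $x$ in batch $j$, divided by $m$. These variables are independent across $j$ and $x$, with mean and variance
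\[
\theta(x)=\E_{P_k}[Y\,\I\{X=x\}],\qquad s(x)^2=P_k\{X=x\}/m.
\]
Thus $\Gamma_k(h)=\langle\theta,h\rangle$, $\|s\|^2=1/m$ and $\sum_xs(x)\leq\eta$. Let $\widehat s(x)$ be $1/m$ times the square root of the number of observations at $x$ in batch $1$. That number is Poisson with mean $m^2s(x)^2$. Jensen's inequality and the bound $|\sqrt a-\sqrt b|\leq|a-b|/\sqrt b$ give
\begin{equation}\label{eq:shat}
\E\widehat s(x)^2=s(x)^2,\qquad \E\widehat s(x)\leq s(x),\qquad \E|\widehat s(x)-s(x)|\leq1/m.
\end{equation}
The learner proceeds in three stages.

\begin{enumerate}
\item \emph{Lists.} In each stratum $k\geq2$, it computes the set $I$ and the vectors $a,b$ given by
\[
I=\Big\{x:|\widehat\theta_1(x)|\leq\frac{\kappa^{-2}}{\sqrt{Nm}}\Big\},\qquad
a=\I_I\,\widehat\theta_2,\qquad
b=\kappa^{-1}a\,\sgn(\widehat\theta_3)+5\kappa\widehat s,
\]
with pointwise products. The list $\cL_k$ consists of the $L$ prefixes $u\in\cU_k$ with the largest scores $\Psi(u)=\langle a,z_u\rangle+\langle b,y_u\rangle$, ties being broken in a fixed order. Also $\cL_1=\cU_1$.
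\item \emph{Candidates.} For each $k$ and $u\in\cL_k$, the candidate $h_{k,u}$ equals $u$ on the first $k-1$ strata, $z_u$ on $\cX_k\setminus A_u$, and $\sgn(\widehat\theta_4)$ on $A_u$ and on all later strata.
\item \emph{Validation.} It returns a candidate $h$ maximizing $K^{-1}\sum_{x\in\cX}\widehat\theta_5(x)h(x)$.
\end{enumerate}

Let $\mu(x)=\E\,\sgn(\widehat\theta_j(x))$ and $r(x)=|\theta(x)|-\theta(x)\mu(x)\geq0$. The latter is the regret of memorization at $x$ relative to the Bayes label.

\begin{lemma}\label{lem:point}
At every point $x$,
\[
r\leq2s,\qquad r|\theta|\leq2s^2,\qquad |\theta|\leq\kappa^{-1}\theta\mu+5\kappa(s+1/m).
\]
\end{lemma}

\begin{proof}
We may assume $\theta>0$. Chebyshev's inequality gives $r\leq2\theta\,\PP\{\widehat\theta_j\leq0\}\leq2\min\{\theta,s^2/\theta\}$, which proves the first two claims.

The variable $Z=m\widehat\theta_j$ is a difference of independent Poisson variables whose means have sum $m^2s^2$ and difference $m\theta>0$. In particular, $\PP\{Z=i\}\geq\PP\{Z=-i\}$ for all $i\geq1$. For every real $w$, it follows that
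\[
\mu\geq\E\sin(wZ)=e^{-m^2s^2(1-\cos w)}\sin(m\theta\sin w).
\]
Take $w=1/(m\theta+ms+1)$. Since $1-\cos w\leq w^2/2$, and $\sin y\geq5y/6$ on $[0,1]$,
\[
\mu\geq\frac25\cdot\frac{\theta}{\theta+s+1/m}.
\]
If $\theta\geq5\kappa(s+1/m)$, then $\mu\geq2\kappa/(1+5\kappa)\geq\kappa$ and the third claim holds. Otherwise it holds because $\mu\geq0$.
\end{proof}

The next lemma makes precise the alternative between memorizing and decoding. Its first step is the usual proof of the Johnson bound for list decoding.

\begin{lemma}\label{lem:list}
Fix $g\in\cG$ and $k$. Let $u\in\cU_k$ be the prefix of $g$, and let $\rho_k=\sum_{x\in\cX_k}\theta(x)(g(x)-\mu(x))$. Then
\[
\max\{\rho_k,0\}\;\PP\{u\notin\cL_k\}\leq C\kappa^2\eta.
\]
\end{lemma}

\begin{proof}
We may assume $k\geq2$. Pointwise, $|a|\leq\kappa^{-2}/\sqrt{Nm}+|\widehat\theta_2-\widehat\theta_1|$. With \eqref{eq:shat}, this gives
\[
\E\|a\|^2\leq C\kappa^{-4}/m,\qquad \E\|b\|^2\leq C\kappa^{-6}/m.
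\]

\emph{A prefix outside the list has a small score.} By \eqref{eq:code}, the averages of $z_{u'}$ and of $y_{u'}$ over $u'\in\cL_k$ each have squared norm at most $2N/L$. If $u\notin\cL_k$, its score is at most the average score of the list, so
\[
\Psi(u)\leq Z_1:=(\|a\|+\|b\|)\sqrt{2N/L}.
\]
Moreover, $\E Z_1\leq C\kappa^{-3}L^{-1/2}\eta\leq C\kappa^2\eta$.

\emph{The score of $u$ is concentrated.} Its conditional mean given batch $1$ is
\[
\overline\Psi=\sum_{x\in I}\theta\,(z_u+\kappa^{-1}\mu y_u)+5\kappa\langle\widehat s,y_u\rangle.
\]
Given batch $1$, the variable $\Psi(u)-5\kappa\langle\widehat s,y_u\rangle$ is a sum of independent terms, the one indexed by $x$ being bounded in modulus by $2|a(x)|/\kappa$. Hence $Z_2:=|\Psi(u)-\overline\Psi|$ satisfies
\[
\E Z_2\leq2\kappa^{-1}(\E\|a\|^2)^{1/2}\leq C\kappa^{-3}N^{-1/2}\eta\leq C\kappa^2\eta.
\]

\emph{The score dominates the regret.} We have $\theta g\leq\theta z_u+|\theta|\I_{A_u}$. By Lemma \ref{lem:point},
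\[
\theta(g-\mu)\leq\theta\,(z_u+\kappa^{-1}\mu y_u)+5\kappa(s+1/m)\I_{A_u}.
\]
Use this on $I$, and $\theta(g-\mu)\leq r$ outside $I$. We get $\rho_k\leq\overline\Psi+Z_3$, where
\[
Z_3=\sum_{x\notin I}r+5\kappa\sum_{x\in A_u}\Big(|s-\widehat s|+\frac1m\Big)+5\kappa^2\sum_x\widehat s.
\]
Markov's inequality gives $\PP\{x\notin I\}\leq\kappa^2\sqrt{Nm}\,(|\theta|+s)$, and Lemma \ref{lem:point} gives $r(|\theta|+s)\leq4s^2$. With \eqref{eq:code} and \eqref{eq:shat}, it follows that
\[
\E Z_3\leq4\kappa^2\eta+20\kappa^2\eta^2+5\kappa^2\eta\leq29\kappa^2\eta.
\]

The three steps show that $\max\{\rho_k,0\}\,\I\{u\notin\cL_k\}\leq Z_1+Z_2+Z_3$. Take expectations.
\end{proof}

\noindent{\bf End of the proof.} Let $g$ minimize $\cR_P$ over $\cG$, and let $u_k\in\cU_k$ be its prefixes. Let $k^*$ be the largest $k$ with $u_k\in\cL_k$, which exists because $u_1\in\cL_1$. The candidate $h^*=h_{k^*,u_{k^*}}$ agrees with $g$ except possibly on $A_{u_{k^*}}$ and on the later strata. The index $k^*$ is independent of the fourth batches, and $k>k^*$ implies $u_k\notin\cL_k$. Therefore
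\[
2\,\E[\cR_P(h^*)-\cR_P(g)]\leq\frac1K\max_k\sum_{x\in A_{u_k}}r(x)+\frac1K\sum_{k=1}^K\max\{\rho_k,0\}\,\PP\{u_k\notin\cL_k\}.
\]
By Lemma \ref{lem:point}, \eqref{eq:code} and the Cauchy--Schwarz inequality, the first term is at most $2\sqrt{2\kappa}\,\eta/K=2\sqrt2\,\kappa^2\eta$. The second is at most $C\kappa^2\eta$ by Lemma \ref{lem:list}.

Finally, there are at most $KL=K^8$ candidates, and they are independent of the fifth batches. For each candidate $h$, the validation statistic is an unbiased estimate of $\sum_kp_k\Gamma_k(h)$, with variance at most $K^{-2}\sum_k1/m_k\leq\eta^2K^{-15}$. The largest deviation has expectation at most $(K^8\eta^2K^{-15})^{1/2}\leq\kappa^2\eta$. The risk of the selected candidate exceeds that of $h^*$ by at most this deviation. Thus $V\leq C\kappa^2\eta\leq CK^{-4/3}/\sqrt\nu$.

\subsection*{Proof of Corollary \ref{cor:iid}}

Denote the random counts by $n'_k$.

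(i) Put $n_k=\lceil np'_k\rceil$, and define $d_k$ and $v_k$ from these numbers. In the i.i.d.\ model, the counts are independent of the $\xi_k$'s in the proof of Lemma \ref{lem:prior}, and $T_{ki}$ has conditional mean at most $n_k/|\xi_k|$. That lemma therefore holds with $V'$ in place of $V$, and so does the proof of Theorem \ref{th:upper}. Hence $\Rad(\bn)\leq CK^{2/3}V'$ and, by \eqref{eq:single}, $v_k\leq56V'$ whenever $d_k\geq1$.

Set $\widehat\Gamma_k=0$ for an empty stratum. Twice the excess risk of WERM is at most
\[
\sup_{g,g'\in\cG}\sum_kp_k\big[(\widehat\Gamma_k-\Gamma_k)(g)-(\widehat\Gamma_k-\Gamma_k)(g')\big].
\]
Call stratum $k$ \emph{poor} if $n'_k<np'_k/2$, an event of probability at most $e^{-np'_k/8}$ by Chernoff's bound. A poor stratum contributes at most $4p_k$ to the sum, and contributes zero if $d_k=0$. Let $n''_k=n_k$ for poor strata and $n''_k=n'_k$ for the others. Given the counts, symmetrization bounds the expected contribution of the other strata by $4\Rad(\bn'')$. Since $4\bn''\geq\bn$ coordinatewise and a learner can discard data, Lemma \ref{lem:proper} gives
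\[
\Rad(\bn'')\leq4\Rad(4\bn'')\leq48\Vp(4\bn'')\leq48\Vp(\bn)\leq48\Rad(\bn).
\]
The assumption on $n$ implies $e^{-np'_k/8}\leq e^{-np'_k/16}/(2K)\leq C/(K\sqrt{n_k})$. Thus
\[
W'\leq96\,\Rad(\bn)+\frac CK\sum_{k:\,d_k\geq1}v_k\leq CK^{2/3}V'.
\]

(ii) Put $\mathbf N=(N_k)_k$, $y=n/\sum_kN_k\geq20$, $\nu_-=\lfloor y/2\rfloor$ and $\nu_+=\lceil2y\rceil$. By Chebyshev's inequality, $\nu_-N_k\leq n'_k\leq\nu_+N_k$ for all $k$, except with probability at most $\delta=8/(yK^{15})$. Discarding surplus data gives $V'\leq V(\nu_-\mathbf N)+\delta$. Simulating the random counts gives $\Vp(\nu_+\mathbf N)\leq\Vp'+\delta$. Since $\delta\leq K^{-2/3}/(144\sqrt y)$ and $\delta\leq K^{-4/3}/\sqrt y$, Theorem \ref{th:lower} yields
\[
\Vp'\geq\frac{K^{-2/3}}{144\sqrt y},\qquad V'\leq\frac{CK^{-4/3}}{\sqrt y}.
\]

\subsection*{Proof of Proposition \ref{prop:log}}

By Theorem \ref{th:upper}, we may assume $V>0$. Fix a configuration $x$, index its points by $i\leq n$, and put $w_i=p_k/n_k$ in stratum $k$. Identify classifiers with their values at these points. For $\lambda>0$, set
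\[
a_i(\lambda)=\tfrac12\min\{1,\lambda w_i\},\qquad D_\lambda(h,t)=\sum_iw_ia_i(\lambda)\I\{h_i\neq t_i\}.
\]
Then $D_\lambda$ is a metric and $D_{2\lambda}\leq2D_\lambda$. Under $P^{\lambda,t}$, pick an index uniformly within each stratum and give it a label of mean $a_i(\lambda)t_i$. If $t\in\cG$, the excess risk of $h$ is $D_\lambda(h,t)$. By \eqref{eq:kl}, the divergence between the training samples under $P^{\lambda,t}$ and $P^{\lambda,h}$ is at most $2\lambda D_\lambda(h,t)$.

For $t,t'\in\cG$ and $D_\lambda=D_\lambda(t,t')$, Le Cam's two-point bound and Pinsker's inequality give $V\geq\frac12D_\lambda(1-\sqrt{\lambda D_\lambda})$. So $\lambda D_\lambda=1/4$ forces $\lambda\geq\lambda_0:=1/(16V)$. Since $\lambda D_\lambda$ is continuous and vanishes at $0$, we get $D_{\lambda_0}(t,t')\leq4V$.

Let $t=t(\sigma)$ be a maximizer in $\Rad_x$, and fix any $h_0\in\cG$. For $j\geq1$, put $\lambda_j=2^j\lambda_0$. Draw training samples $S_j$ from $P^{\lambda_j,t}$, independently given $\sigma$. Let $h_j$ be the output on $S_j$ of a learner with worst-case excess risk at most $4V$, its random seed being included in $S_j$. Thus $\E D_{\lambda_j}(h_j,t)\leq4V$ for all $j\geq0$.

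The mutual information between $\sigma$ and $S_j$, given the earlier samples, is at most $2\lambda_j\E D_{\lambda_j}(h_{j-1},t)\leq16\lambda_jV$. The information between $\sigma$ and $(S_1,\ldots,S_j)$ is therefore at most $32\lambda_jV$. The Donsker--Varadhan inequality and the bound $\log\cosh(2\lambda w_i)\leq4\lambda w_ia_i(\lambda)$ give
\[
\E\sum_iw_i\sigma_i(h_j-h_{j-1})_i\leq32V+4\,\E D_{\lambda_j}(h_j,h_{j-1})\leq80V.
\]
Take $J=\lceil\log_2(16n)\rceil$, so that $\lambda_J\geq n/V$. Since $w_i\leq2w_ia_i(\lambda_J)+1/\lambda_J$,
\[
\E\sum_iw_i|(t-h_J)_i|\leq4\,\E D_{\lambda_J}(h_J,t)+2n/\lambda_J\leq18V.
\]
Summing these bounds gives $\Rad_x\leq(80J+18)V$, and Lemma \ref{lem:proper} completes the proof.

\end{document}
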